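# SEQUENTIAL LEVERAGE CLASSIFIER: MARGIN SUBSAMPLING MAKES THE KERNEL SUPPORT VECTOR MACHINE MINIMAX OPTIMAL

Claude

*Autonomous unpublished manuscript*

*Abstract:* Subsampling is usually analyzed as a cheap way to approximate the full sample support vector machine (SVM). We show that it can produce a better classifier than the full sample does. The procedure studied is the classical one: after a small pilot, scan the data, keep a point if it lies close to the current decision boundary, and refit. We assume a smooth Bayes boundary, but no smoothness of the regression function. With the squared hinge, least squares or logistic loss and a Matérn kernel, the procedure attains the minimax excess classification risk simultaneously in the number of labels and the number of data points. This holds without logarithmic factors for every noise exponent $\kappa\ge2$. With the hinge loss we obtain a slower rate whose exponent is free of the dimension. We also prove that the full sample least squares SVM is polynomially worse, whatever kernel it uses.

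*Keywords and phrases:* Active learning; Classification error; Leverage score; Minimax rate; Optimal subsampling; Support vector machine.

## 1. Introduction

Let $\mathcal D_N=\{(X_j,Y_j)\}_{j=1}^N$ be independent copies of $(X,Y)\in[0,1]^p\times\{-1,1\}$, and write $\eta(x)=\mathbb E(Y\mid X=x)$. The misclassification probability of the rule $\operatorname{sign}f$ exceeds the Bayes error by
$$\mathcal E(f)=\mathbb E\big[|\eta(X)|\,\mathbb I\{\operatorname{sign}f(X)\ne\operatorname{sign}\eta(X)\}\big].$$
We ask how small $\mathcal E$ can be made by an SVM trained on $n\ll N$ well chosen points.

Han et al. (2023) introduced the leverage classifier, a linear SVM fitted to a subsample that is selected through the margin of a pilot fit. They derived the probabilities that minimize the asymptotic variance of its coefficients. Among their open problems are kernel SVMs, measurement constraints, and subsampling that is optimal for classification error. In one of their simulations the subsample predicts better than the full sample. Their theory does not account for this, because inverse probability weighting makes the full sample fit the target. Vayness and Sangnier (2026) extended the weighted approach to kernels with smooth losses, with a nonvanishing penalty and again a variance criterion.

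Without the weights, repeated selection by margin is the heuristic of Schohn and Cohn (2000) and Tong and Koller (2001). Schohn and Cohn also reported that a subset can beat the whole dataset. The heuristic can be inconsistent, since it may never visit a cluster (Dasgupta and Hsu, 2008). Its positive theory is of three kinds.

- For halfspaces, margin-based algorithms have strong guarantees under log-concave or similar designs (Balcan et al., 2007; Awasthi et al., 2017; Zhang and Li, 2021).
- For richer models, guarantees with convex losses typically assume that the model contains the regression function or the minimizer of the surrogate risk (Dekel et al., 2012; Hanneke and Yang, 2019).
- Mussmann and Liang (2018) and Raj and Bach (2022) analyze the heuristic as a stochastic gradient method, without nonparametric rates.

The optimal rates for smooth boundaries have been reached by quite different methods. With all labels available, Mammen and Tsybakov (1999) and Tsybakov (2004) minimize the number of training errors over large classes of sets. With a label budget, Castro and Nowak (2008) and Locatelli et al. (2018) use line searches. These require the boundary to be a graph over a known hyperplane, query points of their own choosing, and lose logarithmic factors. For SVMs, the bounds of Blaschzyk and Steinwart (2019) do not improve with the smoothness of the boundary.

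We prove that the heuristic attains both optimal rates at once, provided that it is given one correctly labeled point in each cluster. Our contributions are the following.

1. For a general kernel, we bound the classification error and the subsample size through the leverage scores of points near the Bayes boundary. Only the boundary has to be representable by the kernel, and $\eta$ may be discontinuous.

2. Let the boundary have smoothness $\beta$, put $\rho=(p-1)/\beta$, and let $\kappa\ge2$ be the noise exponent. With a Matérn kernel and a loss that is curved at zero, the excess risk is at most of order
$$n^{-\kappa/(2\kappa-2+\rho)}+N^{-\kappa/(2\kappa-1+\rho)}.$$
In the worst case, no procedure that reads $n$ of the $N$ labels does better. To our knowledge this is the first proof that margin sampling is minimax optimal for smooth boundaries.

3. For $\kappa=2$, the full sample least squares SVM has worst case risk at least of order $N^{-2/(p+2)}$, for every kernel. A polynomially small fraction of the labels suffices to beat it.

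Section 2 describes the classifier, Section 3 states the results, and Section 4 lists what remains open. The Supplementary Material contains all proofs.

## 2. Support vector machine and sequential leverage classifier

### 2.1 Support vector machine

Let $\mathcal H$ be the reproducing kernel Hilbert space of a kernel $K$ on $\mathcal X=[0,1]^p$, $p\ge2$. Denote its norm by $\|\cdot\|$ and put $K_x=K(x,\cdot)$. The SVM on an index set $\mathcal S$ minimizes
$$\sum_{i\in\mathcal S}\phi\big(Y_if(X_i)\big)+\frac\lambda2\|f\|^2.\tag{2.1}$$
The loss $\phi:\mathbb R\to[0,\infty)$ is convex and scaled so that $\phi'(0)=-1$.

We call $\phi$ *curved* if $\phi''$ is continuous and positive on $[-1/2,1/2]$. Examples are the squared hinge loss $(1-u)_+^2/2$ of the 2-norm soft margin SVM, the loss $(1-u)^2/2$ of the least squares SVM (Suykens and Vandewalle, 1999), and the logistic loss. We also treat the hinge loss $(1-u)_+$, which is not curved.

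### 2.2 Sequential leverage classifier

The procedure starts from a finite set $\mathcal S_0$ of labeled points, called *seeds*, which enter as hard margin constraints. Section 3.2 obtains them from a pilot sample of logarithmic size.

**Algorithm 1** (Sequential leverage classifier). The inputs are $\mathcal S_0$ and positive numbers $a,b,\varepsilon,\lambda$.

- **Step 1.** Start with $\mathcal S=\emptyset$, and carry out Steps 2 and 3 for $j=1,\dots,N$.
- **Step 2.** Let $f_j$ minimize (2.1) subject to $yf(x)\ge\varepsilon a$ for all $(x,y)\in\mathcal S_0$.
- **Step 3.** If $|f_j(X_j)|\le\varepsilon b$, read $Y_j$ and add $j$ to $\mathcal S$.
- **Step 4.** Return $\widetilde f=f_\tau$, where $\tau$ is drawn uniformly from $\{1,\dots,N\}$, independently of the data.

Here $\varepsilon$ sets the scale of the fit, and $b$ is the resolution at which the boundary is sought. Labels outside $\mathcal S$ are never read. The fit changes only when $\mathcal S$ does, so at most $|\mathcal S|+1$ convex programs are solved.

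The selected points are deliberately not reweighted. A convex loss on the full sample forces $f$ to follow the values of $\eta$ far from the boundary, and those values may be much rougher than the boundary itself. The selection removes this burden.

## 3. Theoretical properties and optimal leverage classifier

### 3.1 Classification error and subsample size

Fix $A\ge1$ and $\kappa\ge2$.

**Assumption 1.** $X$ has a density with values in $[1/A,A]$.

**Assumption 2.** There is a 1-Lipschitz function $g\in\mathcal H$ with $\|g\|\le1$ and nonempty zero set $\Gamma$ such that, with $d(x)=\operatorname{dist}(x,\Gamma)$,
$$|g|\ge d/A,\qquad d^{\kappa-1}/A\le\eta\operatorname{sign}g\le A\,d^{\kappa-1}.$$

**Assumption 3.** For $0<r\le1$, the set $\Gamma$ is covered by $Ar^{1-p}$ balls of radius $r$. Each connected component $\Omega$ of $(0,1)^p\setminus\Gamma$ has a point $z_\Omega$ with the following property. Every $x\in\Omega$ is joined to $z_\Omega$ by an $A$-Lipschitz path $\gamma:[0,1]\to\Omega$, with $\gamma(0)=x$, such that $B(\gamma(t),t/A)\subset\Omega$ for all $t$.

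**Assumption 4.** Every $f\in\mathcal H$ is bounded by $\|f\|$ and is $\|f\|$-Lipschitz.

Assumption 2 contains a two-sided noise condition of the type used by Castro and Nowak (2008). The generic case, in which $\eta$ crosses zero with nonzero slope, is $\kappa=2$. A Lipschitz $\eta$ cannot have $\kappa<2$.

The path condition in Assumption 3 says that the clusters $\Omega$ are John domains. For suitable $A$ it holds whenever there are finitely many clusters and each is a Lipschitz domain. Their shape and topology need not be known.

After the kernel is multiplied by a constant, Assumption 4 holds for linear, polynomial and Gaussian kernels, and for Matérn kernels of order $\nu>1$.

We call the seeds *$a$-valid*, for $0<a\le1$, if $yg(x)\ge a$ for every $(x,y)\in\mathcal S_0$ and every cluster contains a seed.

For a finitely supported measure $\mu\ge0$ on $\mathcal X$, put $\Sigma_\mu=\int K_x\otimes K_x\,d\mu(x)$. For a curved loss, define the *boundary leverage dimension*
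$$D(b)=1+\sup\Big\{\log\det\big(I+b^{-2}\Sigma_\mu\big):\ \int(1+d/b)^2\,d\mu\le1\Big\}.\tag{3.1}$$
The log determinant bounds a sum of sequential ridge leverage scores, and the constraint concentrates $\mu$ near $\Gamma$. For the hinge loss, set $D(b)=b^{-2}$.

**Theorem 1** (Risk and subsample size). *Suppose that Assumptions 1–4 hold, that the seeds are fixed and $a$-valid, and that $\phi$ is curved or is the hinge loss. There are constants $\varepsilon_0,C>0$, depending only on $p,\kappa,A,a,\phi$, with the following property. Let*
$$0<b\le a/2,\qquad Nb^{2\kappa-1}\ge C\,D(b),\qquad \varepsilon=\varepsilon_0b^{\kappa-2},\qquad\lambda=Nb^3/\varepsilon_0 .$$
*Then, with probability at least $1-3\exp(-\varepsilon_0Nb^{2\kappa-1})$, Algorithm 1 satisfies*
$$|\mathcal S|\le CNb\qquad\text{and}\qquad\frac1N\sum_{j=1}^N\mathcal E(f_j)\le Cb^\kappa .$$

The proof has three parts. At a selected point the current fit is almost zero, so a small multiple of $g$ has smaller expected loss there, unless the point is close to $\Gamma$. Next, the cumulative loss of the successive fits exceeds that of this fixed competitor by at most its penalty plus a multiple of the sum of the leverage scores. Most selected points must therefore lie near $\Gamma$. Finally, a Poincaré inequality shows that a fit which is correct at the seeds, and rarely small away from $\Gamma$, has small classification error.

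The first observation is known for halfspaces (Diakonikolas et al., 2020; Zhang and Li, 2021). The second is the logarithmic regret argument of online learning (Azoury and Warmuth, 2001; Hazan et al., 2007). What is new here is the use of the Poincaré inequality in place of the geometry of halfspaces, and the way the two bounds support each other. Points near $\Gamma$ have a small leverage sum, and a small leverage sum keeps the points near $\Gamma$.

### 3.2 Optimal leverage classifier

Put $t_0=A^{-1}(2A)^{1-\kappa}$. Partition $\mathcal X$ into equal cubes whose diameter $\delta$ is a constant satisfying $\delta\le1/(2A)$ and $A(2\delta)^{\kappa-1}\le t_0/4$.

**Algorithm 2** (Optimal leverage classifier). The inputs are $b,n_0,N_1$ and the label budget $n$.

- **Step 1.** Read the labels of the first $n_0$ points and average them in each cube.
- **Step 2.** For each cube whose average has absolute value at least $t_0/2$, take its center as a seed, labeled by the sign of the average.
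- **Step 3.** Run Algorithm 1 on the next $N_1$ points. Use $a=\delta/A$ and the values of $\varepsilon,\lambda$ from Theorem 1, with $N_1$ in place of $N$.
- **Step 4.** Return its output. If the seed constraints are infeasible or the budget would be exceeded, stop and return a constant.

For the Matérn kernel of order $\nu$, $\mathcal H$ is the Sobolev space $H^{\nu+p/2}(\mathcal X)$. Its elements lose half a derivative on a hypersurface, so we put
$$\beta=\nu+\frac{p-1}2,\qquad\rho=\frac{p-1}{\beta}\in(0,2),\qquad r_{n,N}=n^{-\frac{\kappa}{2\kappa-2+\rho}}+N^{-\frac{\kappa}{2\kappa-1+\rho}}.$$
Let $\mathcal P$ be the set of distributions satisfying Assumptions 1–3. An *$(n,N)$-procedure* sees $X_1,\dots,X_N$, reads at most $n$ of their labels in any adaptive or randomized way, and returns any classifier.

**Theorem 2** (Minimax optimality). *Let $K$ be a Matérn kernel of order $\nu>1$, scaled to satisfy Assumption 4, and let $\phi$ be curved. For all $2\le n\le N$, Algorithm 2 with suitable $b,n_0,N_1$ is an $(n,N)$-procedure, and*
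$$\sup_{P\in\mathcal P}\mathbb E\,\mathcal E(\widetilde f)\le C\,r_{n,N}.$$
*If $A$ is large enough, then every $(n,N)$-procedure $\widehat f$ satisfies*
$$\sup_{P\in\mathcal P}\mathbb E\,\mathcal E(\widehat f)\ge c\,r_{n,N}.$$
*The constants $c,C>0$ do not depend on $n$ or $N$.*

The two exponents in $r_{n,N}$ are those of Castro and Nowak (2008) and of Tsybakov (2004). They balance at
$$n\asymp N^{1-1/(2\kappa-1+\rho)}.$$
With this vanishing fraction of the labels, the leverage classifier matches the rate of the best possible full sample method.

The proof also gives the following upper bounds, up to constants.

| Kernel | Loss | Expected excess risk |
|---|---|---|
| Linear or polynomial | Curved | $(\log n/n)^{\kappa/(2\kappa-2)}+(\log N/N)^{\kappa/(2\kappa-1)}$ |
| Gaussian, fixed width | Curved | $(\log^{p+1}n/n)^{\kappa/(2\kappa-2)}+(\log^{p+1}N/N)^{\kappa/(2\kappa-1)}$ |
| Any, under Assumption 4 | Hinge | $n^{-1/2}+N^{-\kappa/(2\kappa+1)}$ |

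Under our noise and boundary conditions, the bound of Blaschzyk and Steinwart (2019) for localized full sample SVMs is $N^{-\kappa/(2\kappa+p-2)}$, up to an arbitrarily small loss in the exponent. Theorem 2 improves this exponent in every dimension $p\ge2$. The hinge loss bound improves it when $p\ge4$.

The Lipschitz part of Assumption 4 is used only to bound the Lipschitz constant of $f_j$. It can be replaced by the convex constraint, in Step 2 of Algorithm 1, that $f$ be $\varepsilon$-Lipschitz. With this change, the same proofs give Theorem 2 for every $\nu>0$ with $\beta\ge1$, which includes the Laplace kernel.

### 3.3 Comparison with the full sample

A *linear smoother* has the form $\widehat f(x)=\sum_{j=1}^NL_j(x)Y_j$, where the weights may depend on all the covariates but not on the labels. The full sample least squares SVM has this form, with or without an intercept, for any kernel and tuning parameter not chosen from the labels.

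**Theorem 3** (Lower bound for the full sample). *Let $\kappa=2$, let $\mathcal P$ be as in Theorem 2, and let $A$ be large enough. Every linear smoother satisfies*
$$\sup_{P\in\mathcal P}\mathbb E\,\mathcal E(\widehat f)\ge cN^{-2/(p+2)},$$
*where $c>0$ depends only on $p$. The bound holds even if $X$ is uniform and $\Gamma$ is a hyperplane.*

Linear methods are known to be inefficient for estimating functions with edges (Korostelev and Tsybakov, 1993). Theorem 3 is a counterpart in which only the sign of the estimate is judged.

Since $\rho<p-1$, Theorems 2 and 3 show that, with the same loss, the leverage classifier has smaller worst case risk than the full sample SVM as soon as $n\gg N^{(2+\rho)/(2+p)}$. For example, take $p=8$, as in the simulations of Han et al. (2023), and $\nu=7/2$, so that $\rho=1$. The full sample risk is at least of order $N^{-1/5}$. The leverage classifier reaches that order with $N^{3/10}$ labels, and it reaches $N^{-1/2}$ with $N^{3/4}$ labels.

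## 4. Conclusion

Once every cluster has a seed, selecting by margin and refitting is rate optimal for classification error, among all sampling rules and all classifiers. The selection bias that inverse probability weights remove is what allows the SVM to exploit a smooth boundary.

Several questions remain open. First, the optimal rate is proved for curved losses, and we do not know whether the bound for the hinge loss can be improved. Second, the range $1\le\kappa<2$ is not covered. Third, the guarantee concerns the fit at a random time, not the last fit, and the tuning uses $\kappa$ and $A$. Finally, Theorem 3 does not cover nonlinear full sample fits.

## References

Awasthi, P., Balcan, M.-F., and Long, P. M. (2017). The power of localization for efficiently learning linear separators with noise. *Journal of the ACM*, **63**.

Azoury, K. S. and Warmuth, M. K. (2001). Relative loss bounds for on-line density estimation with the exponential family of distributions. *Machine Learning*, **43**.

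Balcan, M.-F., Broder, A., and Zhang, T. (2007). Margin based active learning. In *COLT*.

Blaschzyk, I. and Steinwart, I. (2019). Improved classification rates for localized SVMs. arXiv:1905.01502.

Boas, H. P. and Straube, E. J. (1988). Integral inequalities of Hardy and Poincaré type. *Proceedings of the American Mathematical Society*, **103**.

Castro, R. M. and Nowak, R. D. (2008). Minimax bounds for active learning. *IEEE Transactions on Information Theory*, **54**.

Dasgupta, S. and Hsu, D. (2008). Hierarchical sampling for active learning. In *ICML*.

Dekel, O., Gentile, C., and Sridharan, K. (2012). Selective sampling and active learning from single and multiple teachers. *Journal of Machine Learning Research*, **13**.

Diakonikolas, I., Kontonis, V., Tzamos, C., and Zarifis, N. (2020). Learning halfspaces with Massart noise under structured distributions. In *COLT*.

Drelichman, I. and Durán, R. G. (2008). Improved Poincaré inequalities with weights. *Journal of Mathematical Analysis and Applications*, **347**.

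Han, Y., Yu, J., Zhang, N., Meng, C., Ma, P., Zhong, W., and Zou, C. (2023). Leverage classifier: another look at support vector machine. arXiv:2308.12444.

Hanneke, S. and Yang, L. (2019). Surrogate losses in passive and active learning. *Electronic Journal of Statistics*, **13**.

Hazan, E., Agarwal, A., and Kale, S. (2007). Logarithmic regret algorithms for online convex optimization. *Machine Learning*, **69**.

Korostelev, A. P. and Tsybakov, A. B. (1993). *Minimax Theory of Image Reconstruction*. Springer.

Locatelli, A., Carpentier, A., and Kpotufe, S. (2018). An adaptive strategy for active learning with smooth decision boundary. In *ALT*.

Mammen, E. and Tsybakov, A. B. (1999). Smooth discrimination analysis. *Annals of Statistics*, **27**.

Mussmann, S. and Liang, P. (2018). Uncertainty sampling is preconditioned stochastic gradient descent on zero-one loss. In *NeurIPS*.

Raj, A. and Bach, F. (2022). Convergence of uncertainty sampling for active learning. In *ICML*.

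Schohn, G. and Cohn, D. (2000). Less is more: active learning with support vector machines. In *ICML*.

Suykens, J. A. K. and Vandewalle, J. (1999). Least squares support vector machine classifiers. *Neural Processing Letters*, **9**.

Tong, S. and Koller, D. (2001). Support vector machine active learning with applications to text classification. *Journal of Machine Learning Research*, **2**.

Triebel, H. (1992). *Theory of Function Spaces II*. Birkhäuser.

Tsybakov, A. B. (2004). Optimal aggregation of classifiers in statistical learning. *Annals of Statistics*, **32**.

Vayness, E. and Sangnier, M. (2026). Subsampling for supervised learning in reproducing kernel Hilbert spaces. arXiv:2606.21260.

Zhang, C. and Li, Y. (2021). Improved algorithms for efficient active learning halfspaces with Massart and Tsybakov noise. In *COLT*.

# Supplementary Material

Below, $c$ and $C$ are positive constants that may change from line to line. They never depend on $b$, $n$, $N$ or the particular distribution. The assumptions give $|g|\le d$ and $\mathrm P\{d(X)\le r\}\le Cr$ for all $r>0$.

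## Appendix A: Useful lemmas

**Lemma S.1** (From the margin to the risk). *Suppose that Assumptions 1–3 hold and the seeds are $a$-valid. Let $F$ be $L$-Lipschitz, $L\ge1$, with $yF(x)\ge a$ at every seed. For $0<b\le a/2$,*
$$\mathcal E(F)\le\frac{C}{b}\,\mathbb E\big[d(X)^\kappa\,\mathbb I\{|F(X)|\le b\}\big],$$
*where $C$ depends only on $p,\kappa,A,a,L$.*

*Proof.* Fix a cluster $\Omega$ and a Lipschitz function $u$. Let $\bar u$ be the mean of $u$ over $B(z_\Omega,1/(2A))$. We first prove
$$\int_\Omega|u-\bar u|\,d^{\kappa-1}\le C\int_\Omega|\nabla u|\,d^\kappa.\tag{S.1}$$
This is a variant of the improved Poincaré inequality (Boas and Straube, 1988), and we follow the method of Drelichman and Durán (2008).

Given $x\in\Omega$, take its path $\gamma$, and let $m(t)$ be the mean of $u$ over $B_t=B(\gamma(t),t/(2A))$. Then $m$ is Lipschitz, $m(0+)=u(x)$, $m(1)=\bar u$, and $|m'(t)|\le Ct^{-p}\int_{B_t}|\nabla u|$. Every $w\in B_t$ has $d(w)\ge t/(2A)$ and $|x-w|\le(A+1)t$. Hence
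$$|u(x)-\bar u|\le C\int_\Omega|\nabla u(w)|\int_0^{2Ad(w)}t^{-p}\,\mathbb I\{|x-w|\le(A+1)t\}\,dt\,dw .$$
Where the integrand is nonzero, $d(x)\le Cd(w)$. Multiplying by $d(x)^{\kappa-1}$ and integrating first in $x$, then in $t$, gives (S.1).

Let $y$ be the sign of $g$ on $\Omega$, and take $u=\min\{1,(1-yF/b)_+\}$. Then $u=1$ at every misclassified point of $\Omega$, and $|\nabla u|\le(L/b)\,\mathbb I\{|F|\le b\}$ almost everywhere.

Let $x_0\in\Omega$ be a seed and $U=(0,1)^p\cap B(x_0,a/(2L))$. Since $d(x_0)\ge a$, the convex set $U$ lies in $\Omega$, and $d\ge a/2$ on it. Also $yF\ge a/2\ge b$ on $U$, so $u=0$ there. Restricting the left side of (S.1) to $U$ shows that $\bar u\le C\int_\Omega|\nabla u|d^\kappa$. Therefore
$$\int_\Omega u\,d^{\kappa-1}\le\frac Cb\int_\Omega d^\kappa\,\mathbb I\{|F|\le b\}.$$
Sum over the clusters, and use $|\eta|\le Ad^{\kappa-1}$ and Assumption 1. ∎

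**Lemma S.2** (Boundary leverage dimension). *Let $b\le1/2$, and let $\Gamma$ satisfy the covering condition of Assumption 3. The quantity (3.1) is at most*

1. *$C\log(1/b)$ for a bounded kernel of finite rank;*
2. *$C\log^{p+1}(1/b)$ for a Gaussian kernel of fixed width;*
3. *$Cb^{-\rho}$ for a Matérn kernel of order $\nu>0$ with $\beta\ge1$.*

*Proof.* An admissible $\mu$ has mass at most one, so $\operatorname{tr}\Sigma_\mu\le C$. This proves the first claim. For the others we use
$$\log\det(I+S+S')\le\log\det(I+S)+\operatorname{tr}S'\qquad(S,S'\succeq0).\tag{S.2}$$

For the Gaussian kernel, expand the factor $\exp(x^\top x'/\sigma^2)$ in its power series and truncate at degree $C\log(1/b)$. This writes $K$ as a kernel of rank at most $C\log^p(1/b)$ plus a positive semidefinite kernel with diagonal at most $b^2$. Applying (S.2) to the weighted Gram matrices gives the second claim.

For the Matérn kernel we use the embedding of $H^{\nu+p/2}$ into the Hölder–Zygmund space of order $\nu$ (Triebel, 1992). It has two consequences for $\|f\|\le1$.

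- On any cube of side $r$ in $\mathcal X$, $f$ is uniformly within $Cr^\nu$ of a polynomial of degree at most $\lfloor\nu\rfloor$.
- $|f(x)-f(x')|\le C|x-x'|^\alpha$ whenever $0<\alpha<1$ and $\alpha\le\nu$.

Take $\alpha=1-\rho/2=\nu/\beta$. Let $s(x)$ be a nearest point of $\Gamma$, and let $\mu'$ be the image of $\mu$ under $s$. Then $\|K_x-K_{s(x)}\|\le Cd(x)^\alpha$. It follows that $\Sigma_\mu\preceq2\Sigma_{\mu'}+S'$, with $S'\succeq0$ and $\operatorname{tr}S'\le C\int d^{2\alpha}d\mu\le Cb^{2\alpha}$. By (S.2),
$$\log\det(I+b^{-2}\Sigma_\mu)\le\log\det(I+2b^{-2}\Sigma_{\mu'})+Cb^{-\rho}.$$

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of $\Sigma_{\mu'}$. At most $Cr^{1-p}$ dyadic cubes of side $r$ meet $\Gamma$. In each of them, place a scaled copy of a fixed finite set of nodes that determines polynomials of degree $\lfloor\nu\rfloor$. Let $W$ be the span of the $K_z$ over all nodes $z$.

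A unit vector $f\perp W$ vanishes at the nodes. Its approximating polynomials are then $O(r^\nu)$ at the nodes, hence on the cubes, so $|f|\le Cr^\nu$ on $\Gamma$. Thus $\operatorname{dist}(K_s,W)^2\le Cr^{2\nu}$ for $s\in\Gamma$. Ky Fan's principle gives $\sum_{i>\dim W}\sigma_i\le Cr^{2\nu}$.

Choosing $r\asymp k^{-1/(p-1)}$ yields $k\sigma_{2k}\le Ck^{-2\nu/(p-1)}$. Together with the trace bound for small $k$, this gives $\sigma_k\le Ck^{-2/\rho}$ for all $k$. Since $\rho<2$,
$$\sum_k\log(1+2b^{-2}\sigma_k)\le\int_0^\infty\log(1+Cb^{-2}t^{-2/\rho})\,dt\le Cb^{-\rho}.\qquad∎$$

**Lemma S.3** (Pilot). *Under Assumptions 1–3, the seeds of Algorithm 2 are $(\delta/A)$-valid with probability at least $1-Ce^{-cn_0}$.*

*Proof.* The number of cubes is constant. By Hoeffding's inequality, with the stated probability every cube $Q$ contains pilot points, and their average label differs from $\mathbb E(Y\mid X\in Q)$ by less than $t_0/4$. Assume this event.

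On a cube containing $z_\Omega$ we have $d\ge1/(2A)$. So $\eta$ has constant sign there and $|\eta|\ge t_0$, and this cube gives a seed in $\Omega$.

Conversely, a cube that gives a seed has $|\mathbb E(Y\mid X\in Q)|>t_0/4$. It therefore contains a point with $d>2\delta$, and $d>\delta$ throughout the cube. The seed thus has the sign of $g$, and $|g|\ge\delta/A$ at it. ∎

## Appendix B: Proof of Theorem 1

We analyze an auxiliary run of Algorithm 1 with the additional constraint $\|f\|\le1/2$. We will show that, with the stated probability, this constraint is never active. Let $\mathcal C$ be the resulting closed convex feasible set. Take $\varepsilon_0\le1/2$, so that $\varepsilon g\in\mathcal C$. Until $\varepsilon_0$ is fixed in Step 4, no constant depends on it.

Write $d_j=d(X_j)$, $I_j=\mathbb I\{|f_j(X_j)|\le\varepsilon b\}$ and $\ell_j(f)=I_j\phi(Y_jf(X_j))$. Put
$$T_k=\sum_{j\le k}I_j(d_j+b)^\kappa,\qquad G=\varepsilon_0Nb^{2\kappa-1}=\lambda\varepsilon^2=\varepsilon Nb^{\kappa+1}.$$

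**Step 1: the cost of refitting.** Let $J_k(f)=\sum_{j\le k}\ell_j(f)+\lambda\|f\|^2/2$, so that $f_{k+1}$ minimizes $J_k$ over $\mathcal C$. For a curved loss put
$$V_k=\lambda I+\sum_{j\le k}I_j\,K_{X_j}\otimes K_{X_j}.$$
For the hinge loss put $V_k=\lambda I$. Write $\|f\|_{V_k}^2=\langle f,V_kf\rangle$, and define the leverage score $h_k=I_k\langle K_{X_k},V_k^{-1}K_{X_k}\rangle$.

Functions in $\mathcal C$ take values in $[-1/2,1/2]$. First order optimality and strong convexity therefore give
$$J_k(f)\ge J_k(f_{k+1})+c\|f-f_{k+1}\|_{V_k}^2,\qquad f\in\mathcal C.\tag{S.3}$$
Let $\Delta_k=\ell_k(f_k)-\ell_k(f_{k+1})$. Since $J_{k-1}(f_k)\le J_{k-1}(f_{k+1})$, (S.3) gives $\Delta_k\ge c\|f_k-f_{k+1}\|_{V_k}^2$. Since $\phi$ is Lipschitz on $[-1/2,1/2]$, the Cauchy–Schwarz inequality gives $\Delta_k\le Ch_k^{1/2}\|f_k-f_{k+1}\|_{V_k}$. Hence $\Delta_k\le Ch_k$, and
$$J_k(f_{k+1})\ge J_{k-1}(f_k)+\ell_k(f_k)-Ch_k.$$
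Sum these inequalities, use $J_0\ge0$, and apply (S.3) with $f=\varepsilon g$. For all $0\le k\le N$ we obtain
$$\sum_{j\le k}\{\ell_j(f_j)-\ell_j(\varepsilon g)\}+c\lambda\|f_{k+1}-\varepsilon g\|^2\le\frac G2+C\sum_{j\le k}h_j.\tag{S.4}$$

**Step 2: the sum of the leverage scores.** Let $\mu=(Nb)^{-1}\sum_{j\le k}I_j\delta_{X_j}$ and $m=\varepsilon T_k/G$. Since $\kappa\ge2$,
$$\int(1+d/b)^2\,d\mu\le\frac{T_k}{Nb^{\kappa+1}}=m.$$
For a curved loss, $1-h_j=\det(V_{j-1}/\lambda)/\det(V_j/\lambda)$. As $h_j\le-\log(1-h_j)$ and $\lambda\ge Nb^3$,
$$\sum_{j\le k}h_j\le\log\det(V_k/\lambda)\le\log\det(I+b^{-2}\Sigma_\mu).$$
The measure $\mu/(1+m)$ is admissible in (3.1), and $\log\{1+(1+m)z\}\le(1+m)\log(1+z)$ for $z\ge0$. Therefore
$$\sum_{j\le k}h_j\le D(b)\,(1+\varepsilon T_k/G).\tag{S.5}$$
For the hinge loss, $\sum_{j\le k}h_j\le\lambda^{-1}\sum_{j\le k}I_j\le b^{-2}m$, so (S.5) holds as well.

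**Step 3: the competitor gains away from $\Gamma$.** Suppose $I_j=1$, and put $w_j=\varepsilon g(X_j)-f_j(X_j)$. On $[-1/2,1/2]$ we have $0\le\phi(u)-\phi(0)+u\le Cu^2$. Thus
$$\ell_j(f_j)-\ell_j(\varepsilon g)\ge Y_jw_j-C\varepsilon^2d_j^2.\tag{S.6}$$
Because $\kappa\ge2$,
$$\max(w_j^2,\varepsilon^2d_j^2)\le\varepsilon^2(d_j+b)^2\le\varepsilon_0\,\varepsilon(d_j+b)^\kappa.\tag{S.7}$$
Assumption 2 and $|f_j(X_j)|\le\varepsilon b$ give
$$\eta(X_j)w_j\ge\varepsilon\big(A^{-2}d_j^\kappa-Ab\,d_j^{\kappa-1}\big)\ge c_1\varepsilon(d_j+b)^\kappa-C\varepsilon b^\kappa\,\mathbb I(d_j\le2A^3b),\tag{S.8}$$
where $c_1=2^{-\kappa-1}A^{-2}$.

Let $\xi_j=Y_j-\eta(X_j)$. The variable $I_jw_j$ is determined by the past and $X_j$. By Hoeffding's lemma, $\exp\{-\sum_{j\le k}I_j(\xi_jw_j+w_j^2/2)\}$ is a supermartingale. By its maximal inequality, with probability at least $1-e^{-G}$,
$$\sum_{j\le k}I_j\xi_jw_j\ge-\frac12\sum_{j\le k}I_jw_j^2-G\qquad\text{for all }k.$$
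By the Chernoff bound, at most $CNb$ indices $j\le N$ have $d_j\le2A^3b$, except with probability $e^{-Nb}\le e^{-G}$.

On these two events, (S.6)–(S.8) give, for all $k$,
$$\sum_{j\le k}\{\ell_j(f_j)-\ell_j(\varepsilon g)\}\ge(c_1-C\varepsilon_0)\,\varepsilon T_k-CG.\tag{S.9}$$

**Step 4: combining the bounds.** Require $C\varepsilon_0\le c_1/2$ in (S.9). Then (S.4), (S.5) and (S.9) yield
$$\frac{c_1}2\,\varepsilon T_k+c\lambda\|f_{k+1}-\varepsilon g\|^2\le CG+CD(b)+\frac{CD(b)}{G}\,\varepsilon T_k .$$
If $G/D(b)$ exceeds a large constant, the last term can be moved to the left side. This gives
$$\varepsilon T_k+\lambda\|f_{k+1}-\varepsilon g\|^2\le C_2G\qquad(0\le k\le N),$$
with $C_2$ independent of $\varepsilon_0$. By the definition of $G$,
$$T_N\le C_2Nb^{\kappa+1},\qquad\max_j\|f_j\|\le L\varepsilon,\qquad L=1+\sqrt{C_2}.\tag{S.10}$$
Now fix $\varepsilon_0$ so small that also $L\varepsilon_0<1/2$. The required bound on $G/D(b)$ is then the hypothesis $Nb^{2\kappa-1}\ge CD(b)$.

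By (S.10), every $f_j$ has norm below $1/2$. By convexity it is also the unique minimizer without the norm constraint. Induction on $j$ shows that, on the two events, the auxiliary run coincides with Algorithm 1. In particular $|\mathcal S|\le T_N/b^\kappa\le C_2Nb$.

**Step 5: the risk.** Let $Z_j=I_jd_j^\kappa\in[0,B]$, where $B=p^{\kappa/2}$. Let $\bar Z_j$ be its conditional mean given the first $j-1$ observations. Since $e^{-z}\le1-z/2$ on $[0,1]$, the process $\exp\{\sum_{j\le k}(\bar Z_j/2-Z_j)/B\}$ is a supermartingale. Hence, outside a third event of probability at most $e^{-G}$,
$$\sum_{j\le N}\bar Z_j\le2T_N+2BG\le CNb^{\kappa+1}.$$
By (S.10) and Assumption 4, $f_j/\varepsilon$ is $L$-Lipschitz. It also satisfies the seed condition of Lemma S.1. That lemma gives $\mathcal E(f_j)\le C\bar Z_j/b$, and summing over $j$ completes the proof. ∎

## Appendix C: Proof of Theorem 2

Put
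$$b_*=\max\big\{n^{-1/(2\kappa-2+\rho)},\,N^{-1/(2\kappa-1+\rho)}\big\},$$
so that $b_*^\kappa\asymp r_{n,N}$.

**Upper bound.** Let $b=C_0b_*$, with $C_0$ chosen below. If $b>a/2$, the claim is trivial because $\mathcal E\le1$. Otherwise take $n_0=\lceil C\log(1/b)\rceil$ and $N_1=\lceil Cb^{1-2\kappa-\rho}\rceil$ with $C$ large.

By Lemma S.3, the seeds are valid except with probability $Cb^\kappa$. They are independent of the next $N_1$ points. By Lemma S.2, Theorem 1 applies to those points, and its failure probability is at most $3\exp(-cb^{-\rho})\le Cb^\kappa$.

The algorithm uses $n_0+N_1\le Cb^{1-2\kappa-\rho}$ points. Outside the failure events it reads at most $n_0+CN_1b\le Cb^{2-2\kappa-\rho}$ labels. For $C_0$ large, these numbers are at most $N$ and $n$, respectively. Averaging over $\tau$ gives $\mathbb E\,\mathcal E(\widetilde f)\le Cb^\kappa$.

The rates in the table follow in the same way, with $b^{-\rho}$ replaced by large multiples of $\log(1/b)$, $\log^{p+1}(1/b)$ and $b^{-2}$.

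**Lower bound.** We adapt the hypercube construction of Castro and Nowak (2008) to our class and to a finite pool. Let $b=c_0b_*$, and define $r$ by $b=c_1r^\beta$. Here $c_1$ is small, and $c_0$ is chosen small after $c_1$.

Choose $M\asymp r^{1-p}\asymp b^{-\rho}$ disjoint balls $B(s_k,r)\subset\mathcal X$ centered on $\{x_p=1/2\}$. Let $\psi$ be smooth, with values in $[0,1]$, supported in the unit ball and equal to one on $B(0,1/2)$. For $\sigma\in\{-1,1\}^M$ put
$$u_\sigma(x)=x_p-\tfrac12+v_\sigma(x),\qquad v_\sigma(x)=b\sum_k\sigma_k\,\psi\Big(\frac{x-s_k}r\Big).$$

The supports are disjoint, so $\|v_\sigma\|_{H^q}^2\le Cb^2Mr^{p-2q}$ for integers $q\ge0$. By interpolation the same holds for real $q\ge0$. At $q=\nu+p/2=\beta+1/2$ the bound is $Cc_1^2$. Also $|\nabla v_\sigma|\le Cb/r\le Cc_1$.

For small $c_1$, the zero set of $u_\sigma$ is therefore a graph of small slope, and $|u_\sigma|\asymp d$. Each side of the graph is star-shaped with respect to a fixed ball, so Assumption 3 holds with straight paths. We take $g$ to be a small fixed multiple of $u_\sigma$.

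Let $X$ be uniform and $S=\{|x_p-1/2|\le2b\}$. Define
$$\eta_\sigma=\tfrac12\operatorname{sign}(u_\sigma)|u_\sigma|^{\kappa-1}\ \text{ on }S,\qquad \eta_\sigma=\tfrac12\operatorname{sign}(x_p-\tfrac12)\,|x_p-\tfrac12|^{\kappa-1}\ \text{ off }S.$$
Off $S$, the ratio $u_\sigma/(x_p-1/2)$ lies in $[1/2,3/2]$. So all these distributions belong to $\mathcal P$ when $A$ is large.

Flipping $\sigma_k$ changes $\eta_\sigma$ only on $S\cap B(s_k,r)$, and there by at most $Cb^{\kappa-1}$. Let $n_k$ be the number of labels that the procedure reads in this set. By the chain rule, the Kullback–Leibler divergence between the laws of its observations before and after the flip is at most $Cb^{2\kappa-2}\mathbb E_\sigma n_k$. Moreover $\sum_k\mathbb E_\sigma n_k\le\min(n,4Nb)$. The divergence, averaged over $k$ and $\sigma$, is thus at most
$$Cb^{2\kappa-2+\rho}\min(n,Nb)\le1/2$$
for $c_0$ small. By the inequalities of Pinsker and Jensen, the average total variation distance is at most $1/2$.

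The set $B(s_k,r/2)\cap\{|x_p-1/2|\le b/2\}$ has volume at least $cbr^{p-1}$. On it, $\operatorname{sign}\eta_\sigma=\sigma_k$ and $|\eta_\sigma|\ge cb^{\kappa-1}$. The prediction at any point of this set is a test of $\sigma_k$, whose two error probabilities sum to at least one minus the total variation distance. Averaging over $\sigma$ and summing over $k$ gives a risk of at least
$$cM\,br^{p-1}\,b^{\kappa-1}\ge cb^\kappa.\qquad∎$$

## Appendix D: Proof of Theorem 3

Let $r\le1$ be a power of two with $r\asymp N^{-1/(p+2)}$. Let $b=c_0r$, where $c_0\le1/24$ is chosen at the end. Let $X$ be uniform.

**A prior.** Draw $i$ uniformly from $\{1,\dots,p\}$ and $\theta$ uniformly from $[1/4,3/4]$. Attach independent random signs $\sigma_Q$ to the dyadic cubes $Q$, and write $l_Q$ for the side length. Put
$$\eta(x)=\frac13\Big\{x_i-\theta+\frac1{14}\sum_{Q\in\mathcal Q(i,\theta)}\sigma_Q\,(rl_Q)^{1/2}\,\mathbb I(x\in Q)\Big\}.$$
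Here $\mathcal Q(i,\theta)$ consists of the cubes with $l_Q\ge r$ at distance at least $l_Q/2$ from $\Gamma=\{x_i=\theta\}$.

A cube that contributes at $x$ has $r\le l_Q\le2d(x)$, so the sum is at most $7d(x)$ in absolute value. Thus $d/6\le\eta\operatorname{sign}(x_i-\theta)\le d/2$, and the distribution is in $\mathcal P$ for large $A$.

**A point where the smoother succeeds.** Suppose that the risk averaged over this prior is at most $\zeta b^2$, for a small constant $\zeta$. Draw $x$ uniformly from $[1/3,2/3]^p$. For each $i$, draw $\theta_i^+$ uniformly from $x_i-[b,2b]$ and $\theta_i^-$ uniformly from $x_i+[b,2b]$. Under $(i,\theta_i^\pm)$ the correct label at $x$ is $\pm1$, and $|\eta(x)|\ge b/6$.

Let $e_i^\pm$ be the probability of an error at $x$ under $(i,\theta_i^\pm)$, given the covariates and taken over the signs and labels. The assumed risk bound gives $\mathbb E\sum_i(e_i^++e_i^-)\le C\zeta$. By Markov's inequality, we can fix $x$, the $\theta_i^\pm$ and the covariates so that

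- every $e_i^\pm$ is at most $C\zeta$;
- at most $CNr^p$ covariates lie within distance $2r$ of $x$ in the maximum norm.

Write $L_j=L_j(x)$, $L(Q)=\sum_{j:X_j\in Q}L_j$ and $\Lambda=\sum_jL_j$. The $L_j$ are not all zero, since otherwise $e_i^++e_i^-\ge1$.

**Constraints on the weights.** Under $(i,\theta_i^\pm)$ we have $\widehat f(x)=m_i^\pm+Z$, where $m_i^\pm=\frac13\sum_jL_j(X_{ji}-\theta_i^\pm)$ and
$$Z=\frac1{42}\sum_{Q\in\mathcal Q(i,\theta_i^\pm)}\sigma_Q(rl_Q)^{1/2}L(Q)+\sum_jL_j\{Y_j-\eta(X_j)\}.$$
The two sums are centered and uncorrelated. As $|\eta|\le1/2$,
$$(s_i^\pm)^2:=\mathbb EZ^2\asymp\sum_{Q\in\mathcal Q(i,\theta_i^\pm)}rl_Q\,L(Q)^2+\sum_jL_j^2 .$$
The first sum has independent bounded terms, and so does the second given the signs. Hence $\mathbb EZ^4\le C(s_i^\pm)^4$. Hölder's inequality then gives $\mathbb EZ_+=\mathbb EZ_-\ge cs_i^\pm$. By the Paley–Zygmund inequality, each of the events $Z\ge cs_i^\pm$ and $Z\le-cs_i^\pm$ has probability at least $c$.

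For $\zeta$ small, the bounds on $e_i^\pm$ therefore force $m_i^+\ge cs_i^+$ and $m_i^-\le-cs_i^-$. On the other hand, $m_i^+-m_i^-=(\theta_i^--\theta_i^+)\Lambda/3$ and $0<\theta_i^--\theta_i^+\le4b$. It follows that $\Lambda>0$ and $s_i^\pm\le Cb\Lambda$. In particular,
$$\Big(\sum_jL_j^2\Big)^{1/2}\le Cb\Lambda,\qquad|L(Q)|\le\frac{Cb\Lambda}{(rl_Q)^{1/2}}\quad\text{for }Q\in\bigcup_i\mathcal Q(i,\theta_i^+).\tag{S.11}$$

**Contradiction.** Let $\mathcal W$ consist of the maximal dyadic cubes with $l_Q\ge r$ whose distance from $x$, in the maximum norm, is at least $l_Q$. These cubes are disjoint, and there are at most $C$ of each size. They cover every point of $\mathcal X$ farther than $2r$ from $x$.

Each $Q\in\mathcal W$ is separated from $x$ by at least $l_Q$ in some coordinate $i$. Since $2b\le l_Q/2$, it belongs to $\mathcal Q(i,\theta_i^+)$. Apply the second bound of (S.11) to these cubes. Apply the first bound, with the Cauchy–Schwarz inequality, to the at most $CNr^p$ remaining covariates. This gives
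$$\Lambda\le Cb\Lambda\Big\{\sum_{k\ge0}\frac{2^{-k/2}}{r}+(Nr^p)^{1/2}\Big\}\le\frac{Cb}{r}\,\Lambda=Cc_0\Lambda .$$
For $c_0$ small this is impossible. The average risk therefore exceeds $\zeta b^2\asymp N^{-2/(p+2)}$. ∎
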